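\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bomega}{\boldsymbol{\omega}}

\begin{document}
\title{A Short Proof of the Two-Threshold Rule\\
for Utility Maximizing Sequential Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent who must utilize or discard each of $N$ resources of
unknown binary state before a deadline, and who can sense one of them per time
slot. Ferrari, Zhao and Scaglione showed that the optimal stopping rule for
each resource is given by two time-varying thresholds on its belief. We derive
this theorem from one observation: measurements of a resource of known state
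can be simulated, so no policy gains by keeping that resource pending. The
proof uses no induction, no belief update, and no convexity or continuity of
the value function. It also yields a formula for the thresholds. An example
with two resources shows that the thresholds depend on the beliefs of the other
resources, and that ties require care.
\end{abstract}

\section{Introduction}
We consider the sensing and exploitation problem of Ferrari, Zhao and Scaglione
\cite{FZS}. Each of $N$ resources is good or bad, and its state is hidden. A
resource in use earns a reward in every remaining slot if it is good, and
incurs a penalty if it is bad. The agent may pay for noisy measurements before
committing, but the resources share one sensor and one deadline $L$. The
decisions on different resources are therefore coupled. The main theorem of
\cite{FZS} states that each resource nevertheless obeys a simple rule: discard
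it when the probability that it is good is low, utilize it when this
probability is high, and wait in between.

\subsection{Main Results}
We recall the model in Section~\ref{sec:formulation}. In
Section~\ref{subsec:rule} we prove \cite[Theorem~1]{FZS} for any number of
resources, any horizon and any measurement distributions. There are two steps.
Lemma~\ref{lem:known} shows that no policy beats the immediate correct decision
on a resource whose state is known. Then, since ``discarding now is at least as
good as policy $\pi$'' is a linear inequality in the belief that holds at $0$,
it holds on an interval $[0,x_\pi]$. The lower threshold is $\inf_\pi x_\pi$,
and the upper threshold is found in the same way.

The rest of the paper is not needed for the theorem, and concerns its use.
Section~\ref{subsec:joint} shows how to combine the rules for the individual
resources into an optimal joint action. In Section~\ref{sec:example} a
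numerical example shows that the thresholds depend on the other beliefs, a
dependence that is present in the proof in \cite{FZS} but not in its notation.

\subsection{Related Work}
Two-threshold rules go back to the sequential probability ratio test of Wald
\cite{Wald}. Proofs that a Bayes rule has this form usually establish first
that the value function is convex (or that the risk is concave), and they do so
in one of two ways. The first is backward induction through the Bayes update.
This is the route of \cite{FZS}, which contains the only earlier proof of the
present theorem that we know of. The induction there treats the sensed and the
unsensed resources separately, and the resulting convex function is compared
with a piecewise linear one.

The second and shorter way starts from the fact that the payoff of a fixed
policy is affine in the prior, so that the value is a supremum of affine
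functions. This fact, and the convexity of the set of priors at which an
immediate decision is optimal, are due to Wald and Wolfowitz \cite{WW48,WW50}
and to Arrow, Blackwell and Girshick \cite{ABG}; see also
\cite[Sec.~3.12]{Lehmann} and \cite{SS}. Recent threshold results that rest on
convexity or concavity include \cite{EW,SF,DH}. Other methods are available for
other models: local modifications of the policy for a single symmetric
Bernoulli test \cite{PVV}, and an additive bound on the value for the search
for one good population \cite{KRZ}.

The argument of \cite{WW48,WW50,ABG} is the closest to ours, and we take the
affine dependence on the prior from it. The difference is that we solve one
inequality per policy before optimizing over policies. The stopping regions are
then closed intervals from the start, and nothing has to be shown about the
shape of the value function. What remains is the comparison at beliefs $0$ and
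$1$, which both routes above need as well. It is immediate for a single test,
but here a pending resource affects the sensing schedule of the others. In the
proof of \cite[Theorem~1]{FZS} it is taken as evident; it can be deduced from
\cite[Lemma~8]{FZS}, which has an induction of its own. We obtain it by
replacing measurements with private randomness, a standard device in the
comparison of experiments \cite{Blackwell}.

\section{Problem Formulation}\label{sec:formulation}
\subsection{Problem Statement}
We describe the problem as it appears at a time $k\in\{0,\dots,L-1\}$, when
$\A\subseteq\{1,\dots,N\}$ is the set of pending resources. The states
$s_j\in\{0\text{ (good)},1\text{ (bad)}\}$ are independent, and the beliefs
$\omega_j=P(s_j=0)$ form the vector $\bomega$.

In each slot the agent first takes a final decision on any number of pending
resources. We write $\tau_j$ for the time of the decision on $j$, and
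$\delta_j\in\{0\text{ (utilize)},1\text{ (discard)}\}$ for the decision. If some
resources are still pending, she then senses one of them. A measurement of $j$
has density $f^j_{s_j}$, and all measurements are independent given the states.
Every resource must be decided by time $L-1$. The utility accrued from time $k$
on is
\begin{equation}\label{eq:utility}
U_\A=-c\Big(\max_{j\in\A}\tau_j-k\Big)
+\sum_{j\in\A}(L-\tau_j)R_j(s_j;\delta_j),
\end{equation}
with $U_\emptyset=0$. Here $c\ge0$ is the sensing cost per slot and, for given
$r_j,\rho_j>0$,
\[
R_j(0;0)=r_j,\qquad R_j(1;0)=-\rho_j,\qquad R_j(s;1)=0 .
\]

\subsection{Policies and Optimal Actions}
A \emph{policy} $\pi$ for $\A$ is a measurable rule that chooses the actions
from the measurements collected since time $k$. The set of policies does not
depend on $\bomega$: a rule that computes posteriors is a policy with one
particular initial belief built in. The value function is
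\[
V(\bomega,\A,k)=\sup_\pi\E^\pi[U_\A].
\]
A policy that uses private randomness cannot exceed this value, since it is an
ordinary policy once that randomness is fixed.

Fix $k$, $\A$, a resource $i\in\A$ and the beliefs $\omega_j$, $j\ne i$, and let
$p=\omega_i$ vary in $[0,1]$. Write $\A-i$ for $\A\setminus\{i\}$, and put
\[
T=L-k,\qquad W=V(\bomega,\A-i,k).
\]
The number $W$ does not depend on $p$. Let $u_\pi(p)=\E^\pi[U_\A]$.
Conditioning on $s_i$ gives
\begin{equation}\label{eq:affine}
u_\pi(p)=p\,u_\pi(1)+(1-p)\,u_\pi(0).
\end{equation}
A policy that takes the decision $\delta$ on $i$ at time $k$ consists of that
decision and a policy for $\A-i$. The value of doing so is thus $Q_\delta(p)$,
where
\begin{equation}\label{eq:Q}
Q_1(p)=W,\qquad Q_0(p)=W+T\big(pr_i-(1-p)\rho_i\big).
\end{equation}
The immediate decision $\delta$ is \emph{optimal} if
$Q_\delta(p)=V(\bomega,\A,k)$, that is, if
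\begin{equation}\label{eq:optimal}
u_\pi(p)\le Q_\delta(p)\quad\text{for every policy }\pi .
\end{equation}
If this fails for both values of $\delta$, then postponing the decision on $i$
is strictly better than taking it now. This is the comparison made in
\cite[eq.~(23)]{FZS}, whose first term is $\max\{Q_0,Q_1\}$.

\section{Optimal Sequential Sensing}
\subsection{The Stopping Rule and the Decision Rule}\label{subsec:rule}
We begin with a resource whose state is known.

\begin{lemma}\label{lem:known}
{\it Every policy $\pi$ satisfies $u_\pi(0)\le Q_1(0)$ and
$u_\pi(1)\le Q_0(1)$.}
\end{lemma}
\begin{IEEEproof}
Let $s_i$ equal a constant $s$. Define a policy $\pi'$ for $\A-i$ that runs
$\pi$ and copies its actions on $\A-i$ until all these resources are decided.
Whenever $\pi$ asks to sense $i$, the policy $\pi'$ hands it a privately drawn
sample from $f^i_s$, and fills the slot by sensing any of its own pending
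resources and ignoring the result. Then $(s_j,\tau_j,\delta_j)_{j\in\A-i}$ has
the same law under $\pi'$ as under $\pi$. Dropping $i$ from the maximum in
\eqref{eq:utility} cannot raise the sensing cost, so
\begin{equation}\label{eq:simulate}
\E^\pi[U_\A]\le\E^{\pi'}[U_{\A-i}]
+\E^\pi\big[(L-\tau_i)R_i(s;\delta_i)\big].
\end{equation}
The first term on the right is at most $W$. The second is at most $0$ if $s=1$
(that is, $p=0$), and at most $Tr_i$ if $s=0$ (that is, $p=1$).
\end{IEEEproof}

The theorem of \cite{FZS} now follows.

\begin{theorem}\label{th:main}
{\it For every time $k$, pending set $\A$, resource $i\in\A$ and beliefs
$(\omega_j)_{j\ne i}$, there are thresholds
\begin{equation}\label{eq:order}
0\le\nu_1^i\le\frac{\rho_i}{\rho_i+r_i}\le\nu_0^i\le1,
\end{equation}
not depending on $\omega_i$, such that
\begin{itemize}
\item discarding $i$ at once ($\tau_i=k$, $\delta_i=1$) is optimal if and only
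if $\omega_i\le\nu_1^i$;
\item utilizing $i$ at once ($\tau_i=k$, $\delta_i=0$) is optimal if and only
if $\omega_i\ge\nu_0^i$;
\item postponing ($\tau_i>k$) is strictly better than both if and only if
$\nu_1^i<\omega_i<\nu_0^i$.
\end{itemize}}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:affine} and \eqref{eq:Q}, each inequality in \eqref{eq:optimal} is
linear in $p$. For $\delta=1$ it holds at $p=0$ by Lemma~\ref{lem:known}, so
its solutions in $[0,1]$ form an interval $[0,x_\pi]$. For $\delta=0$ it holds
at $p=1$, so its solutions form an interval $[y_\pi,1]$. The first two claims
therefore hold with
\[
\nu_1^i=\inf_\pi x_\pi,\qquad \nu_0^i=\sup_\pi y_\pi,
\]
and the third is the remaining case. Finally, $Q_1\ge Q_0$ at $\nu_1^i$, where
discarding is optimal, and $Q_0\ge Q_1$ at $\nu_0^i$, where utilizing is
optimal. By \eqref{eq:Q}, this is \eqref{eq:order}.
\end{IEEEproof}

These are the thresholds denoted by $\nu_1^i(\A_k,k)$ and $\nu_0^i(\A_k,k)$ in
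\cite{FZS}, where they are also obtained by varying $\omega_i$ with the other
beliefs held fixed. The case in which waiting never helps needs no separate
treatment: both thresholds then equal $\rho_i/(\rho_i+r_i)$.

\begin{remark}
The inequalities can be solved explicitly. Write
$u_\pi(1)=W+Tr_i(1-\alpha_\pi)$ and $u_\pi(0)=W-T\rho_i\beta_\pi$, so that
Lemma~\ref{lem:known} reads $\alpha_\pi,\beta_\pi\ge0$. For $\delta=1$ and
$\delta=0$, respectively, \eqref{eq:optimal} becomes
\begin{align*}
pr_i(1-\alpha_\pi)&\le(1-p)\rho_i\beta_\pi,\\
(1-p)\rho_i(1-\beta_\pi)&\le pr_i\alpha_\pi .
\end{align*}
Hence
\begin{align*}
\frac{\nu_1^i}{1-\nu_1^i}
&=\frac{\rho_i}{r_i}\,\inf_{\pi:\,\alpha_\pi<1}\frac{\beta_\pi}{1-\alpha_\pi},\\
\frac{1-\nu_0^i}{\nu_0^i}
&=\frac{r_i}{\rho_i}\,\inf_{\pi:\,\beta_\pi<1}\frac{\alpha_\pi}{1-\beta_\pi}.
\end{align*}
These are the ratios in Wald's bounds on the thresholds of his test
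\cite{Wald}, with normalized utility losses in place of the error
probabilities.
\end{remark}

\subsection{Deciding on Several Resources}\label{subsec:joint}
Theorem~\ref{th:main} gives the optimal action for each resource. We now
assemble these actions. Call $\D\subseteq\A$ an \emph{optimal set} if some
policy attaining $V(\bomega,\A,k)$ decides at time $k$ on exactly the resources
in $\D$. In this subsection only, we use the standard principle of optimality
for finite-horizon problems with finitely many actions and bounded rewards
\cite[Chs.~8 and~10]{BS}: an optimal policy exists, and one is obtained by
choosing in every slot an optimal action for the current posterior. Here such
an action consists of an optimal set, the best decisions on it, and the best
remaining resource to sense.

\begin{lemma}\label{lem:joint}
{\it (a) Starting from $\A$, remove one at a time any resource $i$ with
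$\omega_i\notin(\nu_1^i,\nu_0^i)$, recomputing the thresholds for the remaining
set after each removal, until no such resource is left. The removed resources
form an optimal set.

(b) If no belief $\omega_i$ equals one of its two thresholds for $\A$, then no
recomputation is needed: $\{i\in\A:\omega_i\notin(\nu_1^i,\nu_0^i)\}$ is an
optimal set.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:joint}.
\end{IEEEproof}

\section{A Numerical Example}\label{sec:example}
Let $\A=\{1,2\}$, $k=L-2$, $r_j=\rho_j=1$ and $c=0.1$, and let each measurement
report the true state with probability $0.9$ and the opposite state otherwise.
Table~\ref{tab:example} gives the best expected utility when the set decided at
time $k$ is $\D$. The entries are exact and are derived in
Appendix~\ref{app:table}.

\begin{table}[ht]
\centering
\caption{Best expected utility for each $\D$ (maxima in bold)}
\label{tab:example}
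\begin{tabular}{c|cccc}
$(\omega_1,\omega_2)$ & $\emptyset$ & $\{1\}$ & $\{2\}$ & $\{1,2\}$\\ \hline
$(0.55,\,0.30)$ & $\mathbf{0.35}$ & $0.30$ & $\mathbf{0.35}$ & $0.20$\\
$(0.55,\,0.50)$ & $0.40$ & $\mathbf{0.50}$ & $0.35$ & $0.20$\\
$(0.55,\,0.55)$ & $0.45$ & $\mathbf{0.55}$ & $\mathbf{0.55}$ & $0.40$
\end{tabular}
\end{table}

The first two rows have the same $\A$, $k$ and $\omega_1$. The decision on
resource $1$ must be postponed in the first row and taken at once in the
second. So the notation $\nu^i(\A_k,k)$ of \cite{FZS} cannot be read as saying
that the thresholds are free of the other beliefs.

In the third row it is optimal to utilize either resource at once, but not
both. Thus the exclusion of ties in Lemma~\ref{lem:joint}(b) is necessary.
Part~(a) of the lemma covers this case.

\section{Conclusions}
We derived the two-threshold rule of \cite{FZS} from the fact that a resource
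of known state may as well be decided immediately. Each policy contributes one
linear constraint to each stopping region, and the thresholds are the extremes
of these constraints. Computing the thresholds and the optimal selection rule
remains a separate problem.

\appendices
\section{Proof of Lemma \ref{lem:joint}}\label{app:joint}
(a) Write $V(\B)=V(\bomega,\B,k)$ and
$d_i=T\max\{0,\omega_ir_i-(1-\omega_i)\rho_i\}$. By Theorem~\ref{th:main}, each
removal of a resource $i$ from the current set $\B$ satisfies
$V(\B)=d_i+V(\B-i)$. If $\D$ is the set of all removed resources, then
\[
V(\A)=\sum_{i\in\D}d_i+V(\A\setminus\D).
\]
It is therefore optimal to decide on $\D$ and follow an optimal policy for
$\A\setminus\D$. By Theorem~\ref{th:main} the latter takes no decision at time
$k$, because every remaining belief lies strictly between its thresholds.

(b) Let $\D$ be an optimal set that is maximal under inclusion, and let $\pi$
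be a corresponding optimal policy. By Theorem~\ref{th:main}, $\D$ contains no
$i$ with $\nu_1^i<\omega_i<\nu_0^i$.

Suppose that $\omega_i<\nu_1^i$. The affine function $Q_1-u_\pi$ is nonnegative
on $[0,\nu_1^i]$ and vanishes at $\omega_i\in[0,\nu_1^i)$, so it vanishes at
$0$. By \eqref{eq:simulate} with $s=1$, the policy $\pi'$ attains $W$, and it
still does so for some fixed value of its private randomness. At time $k$ it
decides on exactly $\D\setminus\{i\}$. Discarding $i$ and following $\pi'$ earns
$W=V(\A)$, so $\D\cup\{i\}$ is an optimal set, and $i\in\D$ by maximality.

If $\omega_i>\nu_0^i$, the same argument with $Q_0$, the endpoint $p=1$ and
$s=0$ gives $i\in\D$.

\section{Derivation of Table \ref{tab:example}}\label{app:table}
Consider a resource with belief $p\in[0.1,0.9]$, and let $x^+=\max\{x,0\}$.
Deciding on it at once earns $2(2p-1)^+$. Leaving it pending without sensing it
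earns $(2p-1)^+$.

If it is sensed, utilizing it after the report ``good'' contributes
$0.9p-0.1(1-p)=p-0.1\ge0$, while utilizing it after the report ``bad'' would
contribute $p-0.9\le0$. Sensing it therefore earns $p-0.1-c=p-0.2$.

Each entry of the table is the sum of these amounts over the two resources,
with exactly one resource outside $\D$ sensed when $\D\ne\A$. For
$\D=\emptyset$ we take the better of the two choices.

\end{document}
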